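# INVARIANT MEANS INHERIT REACH: PROVABLE CLUSTERING AT ANY DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Invariant Attention replaces each image by a weighted mean of optimally transformed images. Its existing guarantees treat rigid motions and assume a lower bound on the reach of convex combinations of the data. We show that the reach of the input images alone is enough, for every Lie group acting isometrically on a Hilbert space. Suppose the inputs have reach at least $\rho$ and mutual distances at most $R\le c_k\rho$, where $k$ is the dimension of the group. We prove that every image obtained from them by any number of invariant means, with any weights, has reach at least $\rho-C_k\sqrt{R\rho}$. This holds although the space of images modulo transformations has unbounded curvature. Consequently, a stack of Invariant Attention layers agrees with a single invariant mean up to an error bound independent of depth, and it contracts a class to one orbit whenever ordinary averaging with the same weights does.

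## 1 INTRODUCTION

Self-attention averages features repeatedly, and ordinary averaging is well behaved. The mean is unique, a mean of means is again a mean, and no number of layers can leave the convex hull of the input.

*Invariant Attention* [IA] carries this operation over to images that have undergone unknown transformations. Its *invariant mean* aligns the images jointly and then averages them. This is a nonconvex problem, and the properties above can fail. For rigid motions, [IA] proves uniqueness and contraction when the variation within a class is small compared with an "infimal convex combination reach". That parameter concerns images the algorithm may create, so it cannot be read off from the inputs. Relating it to the geometry of the data is left open there, as are larger groups and learned components.

The difficulty is that reach is unstable. An arbitrarily small high-frequency perturbation can make the reach of an image arbitrarily small, so being close to the data does not help. Moreover, the curvature of the orbit of a mean involves third derivatives of the input orbits, whereas reach controls only two. Each layer appears to lose a derivative.

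We show that this loss does not occur. Optimal alignment makes the residuals normal to the orbit of the mean. Because the orbit is homogeneous, a Bochner-type identity then controls the offending derivatives. The increase in curvature is at most proportional to the variance removed by averaging, and the total variance available is finite. Our main theorem therefore bounds the reach on the entire *invariant hull*, the set of all iterated means of the data.

Section 2 gives the setting. Sections 3 and 4 state the results on means and on clustering, and Section 5 shows why the hypotheses take their form. Section 6 discusses earlier work. All proofs are in the Appendix.

## 2 FORMULATION: ORBITS, REACH AND INVARIANT MEANS

### 2.1 TRANSFORMATIONS

Let a Lie group $G$ of dimension $k\ge0$ act by affine isometries on a separable real Hilbert space $H$, whose elements we call images. Write
$$S_v=Gv,\qquad d(v,v')=\inf_{g\in G}\|gv-v'\|.$$
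Every point of $S_v$ is at distance $d(v,v')$ from $S_{v'}$.

Call $v$ *regular* if $g\mapsto gv$ is smooth and induces an embedding of $G/G_v$ with closed image, where $G_v$ is the stabilizer. Then $S_v$ is a homogeneous, hence complete, Riemannian manifold. It may be disconnected.

### 2.2 THE REACH OF AN IMAGE

Following Federer (1959), the *reach* of a regular image $v$ is the supremum of the $\rho$ for which
$$2|\langle\nu,z-x\rangle|\le\frac{\|\nu\|\,\|z-x\|^2}{\rho}\qquad(x,z\in S_v,\ \nu\perp T_xS_v).\tag{2.1}$$
By homogeneity one may take $x=v$, so the reach is found by a search over $G$ involving one image. Any $y$ with $d(y,v)<\operatorname{reach}(v)$ has a unique nearest point $\pi_v(y)\in S_v$ (Lemma A.1). This is $v$ aligned to $y$.

For example, let a closed group of affine maps $\tau(t)=At+b$ act on $L^2(\mathbb R^2)$ by $v\mapsto|\det A|^{-1/2}v\circ\tau^{-1}$. This covers rigid, similarity and affine transformations. Every nonzero Schwartz image is regular and has positive reach. Indeed, $\langle gv,v\rangle\to0$ as $g\to\infty$, so $\{g:\|gv-v\|\le\|v\|\}$ is compact and the orbit is closed and embedded. Taylor's theorem gives (2.1) for $z$ near $x$, and Cauchy–Schwarz gives it for the other $z$.

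### 2.3 INVARIANT MEANS AND THE INVARIANT HULL

An *invariant mean* of a probability measure $P$ on images is a minimizer of
$$\varphi_P(y)=\int d(y,v)^2\,dP(v).$$
The minimum value is the *variance* $\sigma^2$.

One layer of Invariant Attention takes a column-stochastic matrix $W^{(p)}$ and sets $v_j^{(p+1)}$ to an invariant mean of $v_1^{(p)},\dots,v_n^{(p)}$ with weights $W^{(p)}_{ij}$. The radial basis function (RBF) weights of [IA] are
$$W^{(p)}_{ij}\propto\exp\big(-\beta\,d(v_i^{(p)},v_j^{(p)})^2\big).$$

The *invariant hull* of $v_1,\dots,v_n$ is the smallest set that contains their orbits and all invariant means of finitely many of its own elements. It contains every output of every stack of layers.

## 3 UNIQUENESS AND REACH OF INVARIANT MEANS

We begin with a single mean. Here the constants do not depend on the group.

**Theorem 3.1 (Uniqueness and Stability).** *Let $\mathcal D$ be a set of regular images with reach at least $\rho$ and mutual distances at most $R$, where $0<R\le\rho/40$. Put $\gamma=20R/\rho$, and let $P$ be a Borel probability measure on $\mathcal D$.*

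*(i) $P$ has an invariant mean $\mu$, unique up to transformation. It satisfies $\mu=\int\pi_v(\mu)\,dP(v)$ and $d(\mu,v)\le2R$ for $v\in\mathcal D$. For every $y\in H$,*
$$\varphi_P(y)-\varphi_P(\mu)\ge\tfrac19\,d(y,\mu)^2.\tag{3.1}$$

*(ii) If $\mu'$ is the invariant mean of another measure $P'$ on $\mathcal D$, then*
$$(1-\gamma)\,d(\mu,\mu')\le\Big\|\int(\pi_v(\mu)-\mu)\,dP'(v)\Big\|.$$
*In particular, the invariant mean $\mu_N$ of $N$ independent samples from $P$ has $\mathbb E\,d(\mu_N,\mu)^2\le\sigma^2/((1-\gamma)^2N)$.*

*(iii) Started at any $y_0\in\mathcal D$, the iteration $y_{t+1}=\int\pi_v(y_t)\,dP(v)$ satisfies $d(y_t,\mu)^2\le2\gamma^tR^2$.*

To apply this theorem at later layers, we need the means to have large reach as well. Our main result provides this for all layers at once.

**Theorem 3.2 (Reach of the Invariant Hull).** *There are $c_k,C_k>0$, depending only on $k=\dim G$, with the following property. Let $v_1,\dots,v_n$ be regular images with reach at least $\rho$ and mutual distances at most $R$, where $0<R\le c_k\rho$. Then their invariant hull has diameter at most $R$, and each of its elements $x$ is regular, with*
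$$\operatorname{reach}(x)\ \ge\ \rho-C_k\sqrt{R\rho}\ \ge\ \rho/2.\tag{3.2}$$
*Any finitely many elements $x_i$ of the hull, with any weights $w_i$, have a unique invariant mean $\mu$ up to transformation. If $\sigma^2$ is their variance, then for every $z$ in the hull,*
$$(1-\varepsilon)\sigma^2\ \le\ \sum_iw_i\,d(x_i,z)^2-d(\mu,z)^2\ \le\ \sigma^2,\qquad\varepsilon=\frac{480R}{\rho}\le\frac1{25}.\tag{3.3}$$

The hull contains the data, so the leading term of (3.2) is optimal. For ordinary means, (3.3) holds with $\varepsilon=0$ and is the bias–variance identity. No constant depends on the number of images, their resolution or the number of averaging steps.

## 4 INVARIANT ATTENTION CLUSTERS AT ANY DEPTH

In the next theorem the weights are arbitrary. They may be learned, masked or chosen from the current features. Write
$$R_p=\max_{j,l}d(v_j^{(p)},v_l^{(p)}),\qquad U^{(s,p)}=W^{(s)}\cdots W^{(p-1)}.$$

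**Theorem 4.1 (Arbitrary Weights and Depth).** *Let the inputs satisfy the hypotheses of Theorem 3.2. Then every iterate is unique up to transformation, and $R_p$ is nonincreasing. Moreover:*

*(i) For every $p$, the feature $v_j^{(p)}$ is within $\sqrt\varepsilon\,R$ of the invariant mean of the inputs weighted by column $j$ of $U^{(0,p)}$.*

*(ii) Suppose that, for every $s$, the differences between the columns of $U^{(s,p)}$ tend to zero as $p\to\infty$. Then $R_p\to0$, and some image $m$ satisfies $d(v_j^{(p)},m)\le R_p$ for all $j,p$.*

*(iii) For RBF weights with any $\beta>0$, part (ii) applies and $R_{p+1}\le8\beta R_p^3$. The limit $m$ is within $4\beta R^3$ of the equally weighted invariant mean of the inputs.*

The condition in (ii) is exactly the one under which ordinary averaging reaches consensus from every input and every starting layer. Part (i), together with Theorem 3.1(iii) for $t=1$, has a further consequence. Align the inputs once to $v_1$ and then apply ordinary attention with the same weights. The result is within $O(R\sqrt{R/\rho})$ of Invariant Attention at every depth.

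We next treat several classes. The kernel is not truncated, and the observed images need not be regular.

**Theorem 4.2 (Several Classes).** *Partition $v_1,\dots,v_n$ into classes, each satisfying the hypotheses of Theorem 3.2 with the same $R$. Suppose that different classes are at distance at least $\Delta\ge10R$, and that $\beta R^2\le1/16$. Let $\tilde v_i\in H$ be arbitrary images with $d(\tilde v_i,v_i)\le\eta R$, and put*
$$\xi=\eta+n(\Delta/R)^2e^{-\beta\Delta^2/4}.$$
*Each class $a$ has a center $m_a$, within $4\beta R^3$ of its equally weighted invariant mean, with the following property. Run RBF Invariant Attention on all the $\tilde v_i$, with any choice of minimizers. For $j$ in class $a$,*
$$d(\tilde v_j^{(p)},m_a)\le R\,(8\beta R^2)^{(3^p-1)/2}+CR\,\xi^{2^{-p}}$$
*whenever $C\xi^{2^{-p}}\le1$. Here $C\ge1$ is an absolute constant. Distinct centers are at distance at least $\Delta-2R$.*

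## 5 EXAMPLES

**Example 1: Unrestricted Convex Combinations.** Let $G=\mathrm{SE}(2)$, let $\iota$ be a half-turn, and let $x_1,x_2$ be Schwartz images with $\|x_1-x_2\|\le R$. The combination $y=(x_1+\iota x_2)/2$ has $\|y-\iota y\|\le R$. If its reach exceeds $R/2$, then $(y+\iota y)/2$ has a unique nearest point in $S_y$, which $\iota$ must fix. So $\operatorname{reach}(y)\le R/2$ unless $y$ has an exact half-turn symmetry. A useful bound must therefore restrict the combinations.

**Example 2: Almost Optimal Alignment.** Let $\mathrm{SO}(3)$ act on pairs of vectors. For a unit vector $z$ and $0<t<1$, the orbits of $(z,tz)$ and $(z,-tz)$ are spheres of reach $\sqrt{1+t^2}$ at distance $2t$. Average $(z,tz)$ and $(z',-tz')$, where $z'\ne z$ is a unit vector close to $z$. The point $((z+z')/2,0)$ has a whole circle of nearest points on the orbit of this average, at distance $t\|z-z'\|/2$. The reach thus tends to zero as the misalignment tends to zero. Theorem 3.2 depends on the exact optimality of the means.

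**Example 3: The Scale of the Hypothesis.** Let $\mathbb Z$ act on $\mathbb R$ by translation, with data $0,\frac13,\frac23$. Then $\rho=\frac12$ and $R=\frac13$. Comparing the three ways of listing the data consecutively shows that each data point is an equally weighted invariant mean. The same comparison shows that RBF Invariant Attention fixes all three points. Uniqueness and clustering can therefore fail at $R=2\rho/3$.

## 6 DISCUSSION AND RELATED WORK

The closest work is [IA], which introduced the iteration and posed the question about reach. Theorem 3.2 supplies a bound from the data for all combinations that the iteration can produce. It also allows any Lie group of isometries, and Theorem 4.1 removes the restriction on the bandwidth.

An invariant mean is a Fréchet mean in $H/G$. The general uniqueness theorems for such means assume an upper curvature bound (Karcher, 1977; Afsari, 2011; Yokota, 2016; Schötz, 2026), as does the consensus theory of Tron et al. (2013). No such bound holds for images. If $G$ contains translations, O'Neill's formula gives sectional curvature at least $3\langle\partial_1a,b\rangle^2/\|\partial_1v\|^2$ on the plane of orthonormal normal vectors $a,b$ at $v$. This is unbounded as their frequency grows. For finite groups the quotient is flat away from singularities, and uniqueness criteria and certificates are known (Kolaczyk et al., 2020; Mixon et al., 2026). Le Gouic et al. (2023) obtain dimension-free statistical rates without an upper curvature bound, by assuming that geodesics from the unknown mean can be extended. Our hypotheses involve only the data.

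Several ingredients are borrowed. Weinstein (2000) averages nearby submanifolds using normal slices and obtains $C^1$ estimates. The square-root bound on tangent angles in Lemma A.2(a) is familiar from manifold estimation. Lemma C.1 uses a classical identity of the kind in Simons (1968). Inequality (3.3) is modeled on the variance inequality of Sturm (2003). Cubic convergence of Euclidean Gaussian blurring mean shift was observed by Carreira-Perpiñán (2006). To our knowledge, the curvature inequality of Lemma C.3 and the resulting control of the hull are new.

**Limitations and Future Work.** We do not know whether the constants of Theorem 3.2 must depend on $k$. The variation within a class must be small compared with the reach, and we assume that pairwise alignments can be computed. Images with sharp edges are covered only through Theorem 4.2, whose error bound weakens with depth.

## REFERENCES

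[IA] *Invariant Attention: Provable Clustering Under Transformations.* Manuscript.

B. Afsari. Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. AMS*, 2011.

M. Carreira-Perpiñán. Fast nonparametric clustering with Gaussian blurring mean-shift. *ICML*, 2006.

H. Federer. Curvature measures. *Trans. AMS*, 1959.

H. Karcher. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.*, 1977.

E. Kolaczyk, L. Lin, S. Rosenberg, J. Walters, J. Xu. Averages of unlabeled networks: geometric characterization and asymptotic behavior. *Ann. Statist.*, 2020.

T. Le Gouic, Q. Paris, P. Rigollet, A. Stromme. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. *J. Eur. Math. Soc.*, 2023.

D. Mixon, T. Needham, N. Willey. Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191, 2026.

C. Schötz. Weighted power Fréchet means in metric spaces with curvature bounded above. arXiv:2610.00501, 2026.

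J. Simons. Minimal varieties in Riemannian manifolds. *Ann. of Math.*, 1968.

K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338, 2003.

R. Tron, B. Afsari, R. Vidal. Riemannian consensus for manifolds with bounded curvature. *IEEE Trans. Automat. Control*, 2013.

A. Weinstein. Almost invariant submanifolds for compact group actions. *J. Eur. Math. Soc.*, 2000.

T. Yokota. Convex functions and barycenter on CAT(1)-spaces of small radii. *J. Math. Soc. Japan*, 2016.

## APPENDIX A: GEOMETRY OF NEARBY ORBITS

For a regular orbit, let $\mathrm{II}$ be the second fundamental form. Put $\Lambda=\max_{\|u\|=1}\|\mathrm{II}(u,u)\|$ and $L=|\mathrm{II}|$, where $|\cdot|$ denotes the Hilbert–Schmidt norm. Both are constant on the orbit, and $\Lambda\le L\le k\Lambda$. For a discrete orbit both are zero.

**Lemma A.1.** *Let $S$ be a regular orbit of reach at least $\rho$, and let $0\le r<\rho$.*

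*(a) $\Lambda\le1/\rho$.*

*(b) Every $y$ within $r$ of $S$ has a unique nearest point $\pi y\in S$. For two such points,*
$$(1-r/\rho)\|\pi y-\pi y'\|^2\le\langle\pi y-\pi y',y-y'\rangle.\tag{A.1}$$
*Thus $\pi$ is equivariant and $(1-r/\rho)^{-1}$-Lipschitz there, and $\nabla\operatorname{dist}(y,S)^2=2(y-\pi y)$.*

*(c) The intersection of $S$ with a closed ball $\bar B(y,r)$ is compact and path connected, if nonempty.*

*Proof.* For (a), expand (2.1) along a geodesic.

For (b), Ekeland's principle gives a minimizing sequence $x_n\in S$ for which the tangential part of $y-x_n$ has norm $t_n\to0$. By (2.1),
$$\|x_m-y\|^2-\|x_n-y\|^2\ge\Big(1-\frac{\|x_n-y\|}\rho\Big)\|x_m-x_n\|^2-2t_n\|x_m-x_n\|.$$
So the sequence is Cauchy, and its limit is a nearest point. Adding (2.1) for the normals $y-\pi y$ and $y'-\pi y'$ gives (A.1), which implies the other claims.

For (c), take $x\in S\cap\bar B(y,r)$ and put $y_t=(1-t)x+ty$. The path $\pi y_t$ joins $x$ to $\pi y$. It stays in the ball, since $\|\pi y_t-y\|\le\|x-y_t\|+\|y_t-y\|\le r$. Its length is at most $r/(1-r/\rho)$, so the Hopf–Rinow theorem gives compactness. ∎

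**Lemma A.2.** *Let $S_0,S$ be regular orbits of reach at least $\rho$, at distance at most $R$, where $0<R\le\rho/40$. Fix $o\in S_0$ and define the slice*
$$\Sigma_o=\{o+\nu:\nu\perp T_oS_0,\ \|\nu\|\le3R\}.$$

*(a) If $z\in S$ and $\|z-o\|\le7R$, then $|\langle u,\nu\rangle|\le4\sqrt{R/\rho}$ for all unit vectors $u\in T_zS$ and $\nu\perp T_oS_0$.*

*(b) The function $\operatorname{dist}(y,S)^2-(1-20R/\rho)\|y\|^2$ is convex on $\Sigma_o$.*

*Proof.* Scale so that $\rho=1$.

(a) Let $c(t)$ be the geodesic of $S$ with $c(0)=z$ and $c'(0)=u$. The function $\psi(t)=\langle\nu,c(t)-o\rangle$ has $|\psi''|\le1$. For $|t|\le\ell$, the point $c(t)$ is within $R$ of some $x\in S_0$, and $\|x-o\|\le8R+\ell$. Hence (2.1) gives $|\psi(t)|\le R+(8R+\ell)^2/2$. By Taylor's theorem,
$$|\psi'(0)|\le\frac{|\psi(\ell)-\psi(-\ell)|}{2\ell}+\frac\ell2\le\frac{R+32R^2}\ell+8R+\ell.$$
With $\ell=\sqrt{R+32R^2}$ and $R\le1/40$, this is at most $4\sqrt R$.

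(b) Let $y_t$ parametrize a segment in $\Sigma_o$, and let $z_t$ be its projection to $S$. Then $\|y_t-z_t\|\le4R\le1/10$ and $\|z_t-o\|\le7R$. The curve $z_t$ is Lipschitz. At almost every $t$, (A.1) and part (a) give
$$\tfrac9{10}\|\dot z\|^2\le\langle\dot z,\dot y\rangle\le4\sqrt R\,\|\dot z\|\|\dot y\|.$$
Hence $\langle\dot z,\dot y\rangle\le20R\|\dot y\|^2$. The function $\operatorname{dist}(y_t,S)^2$ has Lipschitz first derivative, and its second derivative is $2\langle\dot y-\dot z,\dot y\rangle\ge2(1-20R)\|\dot y\|^2$ almost everywhere. ∎

## APPENDIX B: PROOF OF THEOREM 3.1

Fix any $o\in\mathcal D$ and write $\varphi=\varphi_P$. We have
$$\varphi(o)\le R^2,\qquad\varphi(y)\ge(d(y,o)-R)_+^2.\tag{B.1}$$
If $d(y,o)\le3R$, transforming $y$ so that its nearest point in $S_o$ becomes $o$ places it in $\Sigma_o$. By Lemma A.2(b), $\varphi-(1-\gamma)\|\cdot\|^2$ is convex on this closed convex set.

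**(i)** It follows that $\varphi$ has exactly one minimizer $\mu$ on $\Sigma_o$. By (B.1), every $y$ with $\varphi(y)\le R^2$ has $d(y,o)\le2R$. So $\mu$ is a global minimizer, every global minimizer is a transform of it, and $d(\mu,o)\le2R$. The equation $\nabla\varphi(\mu)=0$ is the stated formula for $\mu$.

On $\Sigma_o$ we have
$$\varphi(y)-\varphi(\mu)\ge(1-\gamma)\|y-\mu\|^2,\tag{B.2}$$
which proves (3.1) when $d(y,o)\le3R$. If $D=d(y,o)>3R$, then $\varphi(y)-\varphi(\mu)\ge D^2-2DR\ge D^2/3$, while $d(y,\mu)\le5D/3$. This gives (3.1) again.

**(ii)** Take both means in $\Sigma_o$. Strong convexity and $\nabla\varphi_{P'}(\mu')=0$ give $2(1-\gamma)\|\mu-\mu'\|\le\|\nabla\varphi_{P'}(\mu)\|$, as claimed. For independent samples, the vectors $\pi_v(\mu)-\mu$ are independent and centered, with second moment $\sigma^2$.

**(iii)** Take $o=y_0$. Keeping the current alignments shows that
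$$\varphi(y_{t+1})\le\varphi(y_t)-\|y_t-y_{t+1}\|^2.$$
Thus $\varphi(y_t)\le R^2$, and by equivariance we may place any given $y_t$ in $\Sigma_o$. Since $\nabla\varphi(y_t)=2(y_t-y_{t+1})$, strong convexity gives
$$\varphi(y_t)-\varphi(\mu)\le\|y_t-y_{t+1}\|^2/(1-\gamma).$$
Each step therefore multiplies $\varphi-\varphi(\mu)$ by at most $\gamma$. Now apply (B.2). ∎

## APPENDIX C: PROOF OF THEOREM 3.2

In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $k$. Repeated tensor indices are summed in an orthonormal frame. For an $H$-valued function $e$ on an orbit, $de$ is its differential and $\nabla de$ is its Hessian for the Levi-Civita connection. The superscript $\top$ denotes projection onto the tangent space.

The first lemma recovers the derivative that averaging appears to lose.

**Lemma C.1.** *If $e$ is a smooth equivariant normal field on a regular orbit $M$, then*
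$$|(\nabla de)^\top|\le CL\,|de|.$$

*Proof.* Put $q=|de|$. Since $e$ is normal,
$$h(u,v):=\langle de(u),v\rangle=-\langle e,\mathrm{II}(u,v)\rangle$$
is a symmetric invariant tensor, and $|h|\le q$. Differentiating its two expressions gives
$$(\nabla_uh)(v,z)=\langle\nabla de(u,v),z\rangle+\langle de(v),\mathrm{II}(u,z)\rangle,$$
$$(\nabla_uh)(v,z)=-\langle de(u),\mathrm{II}(v,z)\rangle-\langle e,(\nabla_u\mathrm{II})(v,z)\rangle.$$
By the first formula, it suffices to show that $X:=|\nabla h|\le CLq$.

The Codazzi equation says that $\nabla\mathrm{II}$ is totally symmetric. The second formula therefore gives
$$|\nabla_ah_{bc}-\nabla_bh_{ac}|\le2Lq.\tag{C.1}$$
The trace of $h$ is constant by homogeneity. Contracting (C.1) thus yields $|\operatorname{div}h|\le CLq$.

Consider the invariant vector field $V_a=h_{bc}\nabla_bh_{ac}-h_{ac}\nabla_bh_{bc}$. It has $|V|\le CqX$ and
$$\operatorname{div}V=\nabla_ah_{bc}\nabla_bh_{ac}-|\operatorname{div}h|^2+h_{bc}(\nabla_a\nabla_b-\nabla_b\nabla_a)h_{ac}.$$
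The first term equals $X^2-\frac12\sum_{a,b,c}(\nabla_ah_{bc}-\nabla_bh_{ac})^2$. The Gauss equation bounds the curvature tensor by $CL^2$, so the last term is $O(L^2q^2)$. Hence
$$X^2\le|\operatorname{div}V|+CL^2q^2.$$

Both $|V|$ and $\operatorname{div}V$ are constant. For a suitable sign, the time-$t$ flow of $\pm V$ multiplies volumes by $e^{t|\operatorname{div}V|}$. It maps an intrinsic ball of radius $1$ into the concentric ball of radius $1+t|V|$. By Bishop's volume comparison, the volumes of balls have exponential growth rate at most $CL$. Letting $t\to\infty$ gives $|\operatorname{div}V|\le CL|V|$. Thus $X^2\le CLqX+CL^2q^2$, which proves the claim. ∎

The next lemma turns a curvature bound into a reach bound.

**Lemma C.2.** *Let $M,S$ be regular orbits at distance at most $r<\rho$, where $S$ has reach at least $\rho$. If the nearest-point map $M\to S$ is a homeomorphism, then*
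$$\operatorname{reach}(M)\ge\min\{1/\Lambda(M),\rho\}-3r.$$

*Proof.* Let $s>0$ be smaller than the right side. Take $x\in M$ and a unit normal $\nu$ at $x$, and put $y=x+s\nu$. We show that $x$ minimizes $f(z)=\|z-y\|^2$ on $M$. Applied to $\pm\nu$, this is (2.1) with $\rho=s$.

The sublevel set $\Omega=M\cap\bar B(y,s+2r)$ is closed and projects into $S\cap\bar B(y,s+3r)$. It is therefore compact, by Lemma A.1(c). On $\Omega$, the Hessian of $f$ is at least $2(1-\Lambda(M)(s+2r))>0$. So each downward gradient trajectory in $\Omega$ converges to a nondegenerate local minimum, and the basins are disjoint and relatively open.

Suppose $z\in M$ has $f(z)\le f(x)$. The projections of $x$ and $z$ are joined by a path in $S\cap\bar B(y,s+r)$, which lifts to a path in $\Omega$. Hence $x$ and $z$ lie in the same basin. As $x$ is critical, $z$ flows to $x$, and $f(z)\ge f(x)$. ∎

We now show that averaging raises a suitable measure of curvature by at most a multiple of the variance.

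**Lemma C.3.** *There are $c_k,A_k>0$ with the following property. Let $0<R\le c_k$, and put $J=\Lambda+4\sqrt R\,L^2$. Let $x_1,\dots,x_n$ be regular, with reach at least $1/2$ and mutual distances at most $2R$. Their invariant mean $\mu$, with weights $w_i$ and variance $\sigma^2$, is regular, has reach at least $1/4$, and satisfies*
$$J(\mu)\le\sum_iw_iJ(x_i)+A_kR^{-3/2}\sigma^2.\tag{C.2}$$

*Proof.* We decrease $c_k$ as needed. Theorem 3.1 applies with parameters $(2R,1/2)$. Write $S_i=Gx_i$ and $M=G\mu$, let $\pi_i$ be the projection onto $S_i$, and choose representatives $x_i=\pi_i(\mu)$. Then
$$\mu=\sum_iw_ix_i,\qquad s_i:=\|x_i-\mu\|\le4R,\qquad\sigma^2=\sum_iw_is_i^2\le4R^2.$$

*Step 1: the mean is regular.* If $g$ fixes $\mu$, it fixes $x_i$ by equivariance. If $g$ fixes $x_i$, it preserves the slice at $x_i$, on which $\mu$ is the only minimizer, so it fixes $\mu$. Thus all these stabilizers coincide. The map $gx_i\mapsto g\mu=\sum_jw_jgx_j$ is well defined and smooth on $S_i$, and has the Lipschitz left inverse $\pi_i$. It is therefore an embedding with closed image, and $\pi_i:M\to S_i$ is a diffeomorphism.

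On $M$, write $\pi_i=\mathrm{id}+e_i$. The field $e_i$ is equivariant and has constant length $s_i$. It is normal to $M$, because $\mu$ is a nearest point of $M$ to $x_i$. Also,
$$\sum_iw_ie_i=0\quad\text{on }M.\tag{C.3}$$

*Step 2: first derivatives are small.* Let $u\in T_\mu M$ be a unit vector, and let $P_i$ be the projection onto $T_{x_i}S_i$. We have $u=\sum_jw_j\,d\pi_j(u)$ and $\|d\pi_j(u)\|\le2$. Since $\|x_j-x_i\|\le8R$, Lemma A.2(a) at $o=x_i$ gives $\|(I-P_i)u\|\le C\sqrt R$.

The field $e_i$ is also normal to $S_i$. Differentiating this relation gives
$$\langle de_i(u),t\rangle=-\langle e_i,\mathrm{II}_{S_i}(d\pi_i(u),t)\rangle\qquad(t\in T_{x_i}S_i),$$
so $\|P_i\,de_i(u)\|\le CR$. Finally $(I-P_i)de_i(u)=-(I-P_i)u$. Hence $q_i:=|de_i|\le C\sqrt R$.

Put $E_i=\nabla de_i$. Differentiating the constant $\|e_i\|^2$ twice gives $\|de_i(u)\|^2=-\langle e_i,E_i(u,u)\rangle$. Therefore
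$$q_i^2\le\sqrt k\,s_i|E_i|.\tag{C.4}$$

*Step 3: comparison of second fundamental forms.* Let $\mathrm{II},L,\Lambda$ refer to $M$, and $L_i,\Lambda_i$ to $S_i$. Fix $i$ and drop it from $e,E,q,P$. Set $Q=\nabla d\pi_i=\mathrm{II}+E$. Then
$$\mathrm{II}_{S_i}(d\pi_i(u),d\pi_i(v))=(I-P)Q(u,v).$$
The range of $P$ is $(I+de)T_\mu M$, so $\|Pz\|\le2(\|z^\top\|+q\|z\|)$ for $z\in H$. Since $\mathrm{II}^\top=0$, Lemma C.1 gives
$$|PQ|\le Cq(L+|E|).\tag{C.5}$$

With $h(u,v)=\langle de(u),v\rangle$, the metric pulled back by $\pi_i$ has inverse $g^{ab}=\delta_{ab}-2h_{ab}+O(q^2)$. Consequently
$$
\begin{aligned}
L_i^2&=g^{ac}g^{bd}\big(\langle Q_{ab},Q_{cd}\rangle-\langle PQ_{ab},PQ_{cd}\rangle\big)\\
&=L^2+\ell(e)+|E|^2+O\big(qL|E|+q|E|^2+q^2L^2\big),
\end{aligned}
$$
where $\ell(e)=2\langle\mathrm{II},E\rangle-4h_{ac}\langle\mathrm{II}_{ab},\mathrm{II}_{cb}\rangle$ is linear in $e$. As $q$ is small, Young's inequality gives
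$$L_i^2\ge L^2+\ell(e)+\tfrac12|E|^2-Cq^2L^2.$$
By (C.3), the linear terms cancel on averaging. With $\mathcal E=\sum_iw_i|E_i|^2$, we get
$$L^2+\tfrac12\mathcal E\le\sum_iw_iL_i^2+CL^2\sum_iw_iq_i^2.$$
We have $L_i\le2k$ and $q_i^2\le CR$. Absorbing the last term therefore shows that $L\le C$. Using this bound in the same inequality, followed by (C.4) and Young's inequality, gives
$$L^2+\tfrac14\mathcal E\le\sum_iw_iL_i^2+C\sigma^2.\tag{C.6}$$

Next suppose $\Lambda>0$. Choose a unit tangent $u$ and a unit normal $\nu$ of $M$ with $\langle\mathrm{II}(u,u),\nu\rangle=\Lambda$. From $\|P\nu\|\le2q$, (C.5) and $L\le C$,
$$
\begin{aligned}
\Lambda_i&\ge\frac{\langle Q(u,u),\nu\rangle-\langle PQ(u,u),P\nu\rangle}{\|u+de(u)\|^2}\\
&\ge\Lambda+\langle E(u,u),\nu\rangle-2\Lambda h(u,u)-C(q|E|+q^2).
\end{aligned}
$$
The linear terms again average to zero. By (C.4) and Young's inequality, the error is at most
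$$C\big(s_i^{1/2}|E|^{3/2}+s_i|E|\big)\le\sqrt R\,|E|^2+CR^{-3/2}s_i^2.$$
Thus
$$\Lambda\le\sum_iw_i\Lambda_i+\sqrt R\,\mathcal E+CR^{-3/2}\sigma^2,\tag{C.7}$$
which also holds when $\Lambda=0$. Adding $4\sqrt R$ times (C.6) to (C.7) cancels $\mathcal E$ and proves (C.2).

*Step 4: reach.* By (C.2), $\Lambda\le2+(16k^2+4A_k)\sqrt R\le3$. Lemma C.2 with $S=S_1$ and $r=4R$ gives $\operatorname{reach}(\mu)\ge1/3-12R\ge1/4$. ∎

**Proof of Theorem 3.2.** Scale so that $\rho=1$, and decrease $c_k$ as needed. Define
$$\Psi(x)=J(x)+2A_kR^{-3/2}d(x,v_1)^2,\qquad\Psi_0=1+(4k^2+2A_k)\sqrt R.$$
Let $\mathcal K$ consist of the regular images $x$ with
$$\operatorname{reach}(x)\ge1/2,\qquad d(x,v_1)\le R,\qquad\Psi(x)\le\Psi_0.$$
It contains the orbits of the data. We show that it is closed under invariant means.

Let $\mu$ be the mean of $x_i\in\mathcal K$ with weights $w_i$, and align each $x_i$ to $\mu$. The mean is unique by Theorem 3.1. By Lemma C.3 it is regular, with reach at least $1/4$.

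For $z\in\mathcal K$ we have $d(\mu,z)\le6R$. Apply Lemma A.2(b) with $o=\mu$, $S=S_z$ and parameters $(6R,1/4)$. The points $x_i$ lie in this slice and average to $\mu$. Jensen's inequality therefore gives
$$\sum_iw_i\,d(x_i,z)^2\ge d(\mu,z)^2+(1-480R)\sigma^2.\tag{C.8}$$
Taking $z=v_1$ shows that $d(\mu,v_1)\le R$. Combining this case of (C.8) with (C.2) gives
$$\Psi(\mu)\le\sum_iw_i\Psi(x_i)\le\Psi_0.$$

In particular, $\Lambda(\mu)\le\Psi_0$. The orbits $S_\mu$ and $S_{v_1}$ are closer to each other than either of their reaches, so their nearest-point maps are continuous and mutually inverse. Lemma C.2, now applied with the original orbit $S_{v_1}$, gives
$$\operatorname{reach}(\mu)\ge1/\Psi_0-3R\ge1-C_k\sqrt R\ge1/2.$$
Hence $\mu\in\mathcal K$. The hull is contained in $\mathcal K$ and satisfies (3.2).

The lower bound in (3.3) is (C.8). For the upper bound, align $z$ to $\mu$ and use $\sum_iw_i\|x_i-z\|^2=\|\mu-z\|^2+\sigma^2$. Finally, (C.8) implies
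$$d(\mu,z)\le\max_id(x_i,z).\tag{C.9}$$
So adjoining a mean never increases the diameter, and the hull has diameter at most $R$. ∎

## APPENDIX D: PROOFS OF THE CLUSTERING THEOREMS

**Proof of Theorem 4.1.** Uniqueness follows from Theorem 3.2. By (C.9), a ball centered in the hull that contains one layer contains all later layers. Applying (C.9) twice gives $R_{p+1}\le R_p$.

Let $\mu(w)$ and $\mu(w')$ be means of layer $s$ with weight vectors $w,w'$. By (C.9), $\mu(w)$ is within $R_s$ of each image in that layer. Theorem 3.1(ii) then gives
$$d(\mu(w),\mu(w'))\le2R_s\|w-w'\|_1.\tag{D.1}$$

(i) Let $\sigma_{j,p}^2$ be the variance of the mean that defines $v_j^{(p+1)}$. Set
$$T_j^{(0)}=0,\qquad T_j^{(p+1)}=\sigma_{j,p}^2+\sum_iW_{ij}^{(p)}T_i^{(p)}.$$
By induction on $p$, (3.3) gives, for every $z$ in the hull,
$$(1-\varepsilon)T_j^{(p)}\le\sum_iU_{ij}^{(0,p)}d(v_i,z)^2-d(v_j^{(p)},z)^2\le T_j^{(p)}.$$
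Let $\mu$ be the mean of the inputs with weights $U_{ij}^{(0,p)}$, and let $\sigma^2\le R^2$ be its variance. The upper bound at $z=v_j^{(p)}$ shows that $\sigma^2\le T_j^{(p)}$. The lower bound at $z=\mu$ then gives
$$d(v_j^{(p)},\mu)^2\le\sigma^2-(1-\varepsilon)T_j^{(p)}\le\varepsilon\sigma^2.$$

(ii) Apply the last estimate starting from layer $s$, and use (D.1). This gives
$$\lim_pR_p\le2\sqrt\varepsilon\,R_s\le\tfrac25R_s.$$
Letting $s\to\infty$ shows that $R_p\to0$. All later features lie within $R_s$ of $v_j^{(s)}$, so the sequence $v_1^{(p)}$ is Cauchy for $d$. Choose a subsequence with summable consecutive distances and align its terms successively. It converges in $H$, and its limit is the required $m$.

(iii) The RBF weights satisfy $W_{ij}^{(p)}\ge e^{-\beta R_p^2}/n$. Each matrix therefore contracts the $\ell^1$ distance between probability vectors by the factor $1-e^{-\beta R^2}$, so (ii) applies.

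Each column is also within $2\beta R_p^2$ of the uniform vector in $\ell^1$. By (D.1), layer $p+1$ lies within $4\beta R_p^3$ of the equally weighted mean of layer $p$. This gives the cubic bound. For $p=0$, that ball contains all later layers, and hence $m$. ∎

**Proof of Theorem 4.2.** Run Invariant Attention separately on each class of the $v_i$, obtaining $v_j^{(p)}$ and limits $m_a$. Theorem 4.1 locates these limits and gives
$$d(v_j^{(p)},m_a)\le R(8\beta R^2)^{(3^p-1)/2}.$$
Each iterate and limit lies within $R$ of every input of its class, which gives the separation of the centers.

Put $\eta_p=\max_jd(\tilde v_j^{(p)},v_j^{(p)})/R$. We claim that if $\eta_p,\xi\le1$, then
$$\eta_{p+1}\le C_0\sqrt{\eta_p+\xi}\tag{D.2}$$
for an absolute constant $C_0\ge1$. Induction then gives $\eta_p\le C\xi^{2^{-p}}$ with $C=2C_0^2$, as long as this bound is at most $1$. That proves the theorem.

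To prove (D.2), fix $j$ and omit the layer index on images. Write $\tilde d_i=d(\tilde v_i,\tilde v_j)$.

For $i$ outside the class of $j$, we have $\tilde d_i\ge\Delta-4R\ge\Delta/2\ge5R$. The inequality $\xi\le1$ forces $\beta\Delta^2\ge4$, so $t^2e^{-\beta t^2}$ decreases for $t\ge\Delta/2$. The normalizing sum of the weights is at least $1$. Therefore
$$\sum_{\rm outside}\tilde W_{ij}\tilde d_i^2\le\xi R^2/4,\qquad\sum_{\rm outside}\tilde W_{ij}\le\xi/100.\tag{D.3}$$

Inside the class, $\tilde d_i\le3R$ and $|\tilde d_i^2-d(v_i,v_j)^2|\le8\eta_pR^2$. Since $\beta R^2\le1/16$, the weight vectors of the two runs differ by $O(\eta_p+\xi)$ in $\ell^1$.

Let $\varphi$ and $\tilde\varphi$ be the objectives for index $j$ in the two runs. We have $\tilde\varphi(\tilde v_j)\le10R^2$, and the class carries weight at least $0.99$. Every minimizer of $\tilde\varphi$ is thus within $4R$ of some $\tilde v_i$ in the class, and hence within $6R$ of $v_j$. The minimizer of $\varphi$ lies in the same ball.

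For $y$ in this ball, $d(y,\tilde v_i)\le3\tilde d_i$ outside the class, and $|d(y,\tilde v_i)^2-d(y,v_i)^2|\le15\eta_pR^2$ inside it. Together with (D.3), this yields
$$|\tilde\varphi(y)-\varphi(y)|=O\big(R^2(\eta_p+\xi)\big).$$
Every minimizer of $\tilde\varphi$ therefore minimizes $\varphi$ up to an error of this order. Inequality (3.1) now gives (D.2). ∎
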